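\documentclass{article}
\usepackage[numbers]{natbib}
\usepackage[title]{appendix}
\usepackage{fullpage,parskip,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\KL}[2]{\mathrm{KL}(#1\,\|\,#2)}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{One-Step Entropy Estimates Separate Sampling from Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ma, Chen, Jin, Flammarion and Jordan proved that, for smooth objectives that are strongly convex outside a fixed ball, Langevin algorithms sample in time polynomial in the dimension, although minimization takes exponentially many queries. We give a short proof that stays in discrete time. For the unadjusted algorithm, we expand one relative entropy by the chain rule in two ways. For the Metropolis adjusted algorithm, we show that the transition kernel dominates a multiple of a Gaussian kernel at every point, and that this forces entropy to contract. No Fokker--Planck equation, uniform moment bound, isoperimetric inequality or conductance estimate is needed. The resulting bounds improve on the original ones, by a factor of nearly the dimension in the Metropolis adjusted case.
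\end{abstract}

Drawing a sample from a density proportional to $e^{-U}$ can be much cheaper than minimizing $U$. Ma et al.~\citep{Ma} made this precise for smooth functions whose nonconvexity is confined to a ball. Their lower bound for optimization hides a narrow well in a flat region. Most of their work goes into the upper bounds for two Markov chain Monte Carlo (MCMC) methods, the unadjusted Langevin algorithm (ULA) and the Metropolis adjusted Langevin algorithm (MALA).

That work has three parts. A log-Sobolev inequality is obtained by extending $U$ convexly into the ball, following \citep{Yan}, and then mollifying and gluing. ULA is analyzed through an interpolating diffusion. MALA is analyzed through its conductance, following \citep{Dwivedi}. The first two parts have since been streamlined. A nonsmooth convex proxy is enough for the log-Sobolev inequality~\citep{Lytras}, and the interpolation argument has a compact form due to Vempala and Wibisono~\citep{VW} (see also \citep{Chewi}). For MALA, general analyses still pass through an isoperimetric inequality, an overlap estimate for nearby transitions, and a theorem of Cheeger or Lov\'asz--Simonovits type~\citep{CDWY,LST20,Wu,ChenGatmiry,LiuTong,Qin}. Most also discard a region where the acceptance probability is not controlled.

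We replace each part by a direct calculation. The main saving is for MALA, where two elementary lemmas lead from the log-Sobolev inequality to the mixing time. They have two close precedents. Liu and Tong~\citep{LiuTong} bound the mean acceptance probability uniformly over the starting point for strongly log-concave targets, and then use conductance. Cheng and Xie~\citep[Lemma A.6]{ChengXie} study entropy contraction of MALA for bounded smooth tilts of a Gaussian, by comparing conditional entropies with those of a Gaussian reference. Apart from textbook probability and information theory, we import only the Bakry--\'Emery and Holley--Stroock criteria, both of which are also used in \citep{Ma}.

\section{Polynomial Mixing of the Langevin Algorithms}
\label{sec:sampling}

Let $p^*\propto e^{-U}$ on $\R^d$, where $U$ is $L$-smooth, is $m$-strongly convex outside the ball of radius $R$, and has $\nabla U(0)=0$. These are the assumptions of \citep{Ma}, and Appendix~\ref{app:assumptions} spells them out. Put $\kappa=L/m$. For a step size $h>0$, let
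\[
T(x)=x-h\nabla U(x),
\]
and let $q(x,\cdot)$ be the density of $\N(T(x),2h\Id)$. From a point $x$, ULA moves to $y\sim q(x,\cdot)$. MALA makes the same move with probability
\[
\alpha(x,y)=\min\left\{1,\frac{p^*(y)\,q(y,x)}{p^*(x)\,q(x,y)}\right\},
\]
and otherwise stays at $x$. Both start from $p^0=\N(0,L^{-1}\Id)$. We write $p^k$ for the law after $k$ steps and $\tau(\epsilon)=\min\{k:\|p^k-p^*\|_{\rm TV}\le\epsilon\}$.

\begin{theorem}[Upper bounds for sampling]
\label{thm:sampling}
Let $\epsilon\in(0,1)$, and set
\[
B=\frac d2\ln(2\kappa)+4\kappa LR^2,\qquad \ell=\ln\left(2+\frac{4B}{\epsilon^2}\right).
\]
Then
\begin{align}
\tau_{\rm ULA}(\epsilon)&\le\left\lceil\frac{8\,e^{LR^2}\,\ell}{mh}\right\rceil
&&\text{for every } h\le\frac{e^{-LR^2}\epsilon^2}{32\,\kappa Ld},\label{eq:ula}\\
\tau_{\rm MALA}(\epsilon)&\le\left\lceil\frac{32\,e^{3LR^2/2}\,\ell}{mh}\right\rceil
&&\text{for every } h\le\frac1{32\,Ld}.\label{eq:mala}
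\end{align}
At the largest permitted step sizes, these bounds are $\bigO(e^{2LR^2}\kappa^2d\,\epsilon^{-2}\ell)$ and $\bigO(e^{3LR^2/2}\kappa d\,\ell)$.
\end{theorem}

To recover Theorem~1 of \citep{Ma}, let $\Lambda=d\ln(2\kappa)+\ln(1/\epsilon)$ and fix a constant $a\in(0,1/40]$. The step sizes prescribed there are
\[
h_{\rm ULA}=\frac{a\,e^{-16LR^2}\epsilon^2}{\kappa Ld},\qquad
h_{\rm MALA}=\frac{a\,e^{-8LR^2}}{L\sqrt{\kappa d\Lambda}},
\]
and both are permitted above. Since $\ell=\bigO((1+LR^2)\Lambda)$, they give
\begin{equation}
\label{eq:recover}
\tau_{\rm ULA}=\bigO\Big(e^{17LR^2}\kappa^2\frac d{\epsilon^2}\,\ell\Big),\qquad
\tau_{\rm MALA}=\bigO\big(e^{10LR^2}\kappa^{3/2}d^{1/2}\Lambda^{3/2}\big).
\end{equation}
These are the original bounds, with exponents $17$ and $10$ in place of $32$ and $40$. We have inserted factors of $2$ to keep the logarithms away from zero. Two further differences from the printed statement are forced.

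First, the ULA logarithm is printed as $\ln(d/\epsilon^2)$. In the proof in \citep{Ma}, this abbreviates $\ln(F_0/\epsilon^2)$, where the initial entropy $F_0$ is estimated by $\frac d2\ln(2\kappa)+32\kappa^2LR^2$. Our $B$ is at most that quantity. Appendix~\ref{app:example} shows that the bound becomes false if $\kappa$ is removed from the logarithm and the constant is taken to be absolute.

Second, the printed MALA bound has an additional factor $1/m$. For $m\le1$ it follows from \eqref{eq:recover}. It cannot hold uniformly for large $m$: replacing $U(x)$ by $U(\lambda x)$ multiplies $m$ by $\lambda^2$, but changes neither $\kappa$, nor $LR^2$, nor the mixing time at the prescribed step size.

The geometry of $U$ enters the proof mainly through the gap between $U$ and its tangent plane,
\[
D(x,y)=U(x)-U(y)-\ip{\nabla U(y)}{x-y}.
\]
Smoothness gives $|D(x,y)|\le\frac L2|x-y|^2$. Tangent planes based outside the ball satisfy a much better lower bound.

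\begin{lemma}
\label{lem:tangent}
If $|y|\ge R$, then $D(x,y)\ge\frac m2|x-y|^2-\frac12LR^2$ for all $x\in\R^d$.
\end{lemma}

Recall that a probability measure $\nu$ satisfies the log-Sobolev inequality with constant $\lambda$ if
\[
\Ent_\nu(g^2):=\int g^2\ln\frac{g^2}{\int g^2\rd\nu}\,\rd\nu\le\frac2\lambda\int|\nabla g|^2\rd\nu
\]
for all locally Lipschitz $g\in L^2(\nu)$. With $g^2=\mu/\nu$, this reads $\KL\mu\nu\le\frac1{2\lambda}\E_\mu|\nabla\ln(\mu/\nu)|^2$.

\begin{proposition}
\label{prop:lsi}
The target $p^*$ satisfies the log-Sobolev inequality with constant $\rho=me^{-LR^2}$.
\end{proposition}

Both statements are proved in Appendix~\ref{app:lsi}. It then remains to estimate how entropy changes in a single step of each algorithm.

For ULA (Appendix~\ref{app:ula}), we add the noise in two equal halves. We compare the joint law of the positions before and after the first half with a fixed reference law. Conditioning on the earlier position produces the discretization error. Conditioning on the later one produces the Fisher information, which is what the log-Sobolev inequality requires.

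For MALA (Appendix~\ref{app:mala}), Lemma~\ref{lem:tangent} bounds the acceptance probability from below by a Gaussian function of the noise, wherever the chain is. Every transition therefore has a Gaussian component of fixed weight. The entropy dissipated by this component controls the gradient of a smoothed square root of the density, and we apply the log-Sobolev inequality to that function.

\section{Exponential Query Complexity of Optimization}

Consider a possibly randomized algorithm that chooses points $x^1,\dots,x^K$ adaptively and learns the value and all derivatives of $U$ at each of them.

\begin{theorem}[Lower bound for optimization]
\label{thm:opt}
Let $R>0$, $L\ge2m>0$ and $0<\epsilon\le LR^2/1296$. For every such algorithm there is a function $U\in C^\infty(\R^d)$ satisfying the assumptions of Theorem~\ref{thm:sampling} for which
\[
\mathbb P\Big(\min_{k\le K}U(x^k)-\min U<\epsilon\Big)\le K\left(\frac{324\,\epsilon}{LR^2}\right)^{d/2}.
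\]
\end{theorem}

Success with probability $p$ thus takes at least $p\,(LR^2/(324\epsilon))^{d/2}$ queries. This contains the bound proved in \citep[Appendix C]{Ma}, where the two constants are $64(2\pi^2+\pi)>1296$ and $16(2\pi^2+\pi)>324$. As there, the hard function is drawn from a distribution that does not depend on the algorithm. The proof in Appendix~\ref{app:opt} is the classical hidden-well argument~\citep{NY,Ma}, with a ratio of volumes in place of a packing.

\section{Discussion}

With $L,m,R$ and a sufficiently small $\epsilon$ fixed, both samplers need $\bigO(d\ln(2d))$ steps, while every optimizer needs $e^{\Omega(d)}$ queries. The ULA rate in terms of $\rho$ is that of \citep{VW}; what we add is a proof without time derivatives or a separate moment estimate. The MALA bound holds for the algorithm as it is run, with no laziness imposed. For $R=0$ it recovers the order $\kappa d$ of \citep{LST20}, and a doubly logarithmic dependence on the warmness $e^B$ of the kind obtained in \citep{CDWY} from conductance profiles. Our pointwise Gaussian minorization needs $h=\bigO(1/(Ld))$. It therefore does not reach the $\sqrt d$ rates known from warm starts~\citep{Wu,ChenGatmiry}, which the separation does not require.

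\begin{appendices}

\section{Assumptions and Standard Facts}
\label{app:assumptions}

We write $|\cdot|$ for the Euclidean norm, and $\|\mu-\nu\|_{\rm TV}=\sup_A|\mu(A)-\nu(A)|$. The assumptions on $U\in C^1(\R^d)$ are as follows.
\begin{enumerate}
\item\label{A1} $\nabla U$ is $L$-Lipschitz.
\item\label{A2} For some $m>0$, the function $V(x)=U(x)-\frac m2|x|^2$ is convex on $\Omega=\{|x|>R\}$. That is, $V(tx+(1-t)y)\le tV(x)+(1-t)V(y)$ whenever $t\in[0,1]$ and all three points lie in $\Omega$.
\item\label{A3} $\nabla U(0)=0$.
\end{enumerate}
They imply $m\le L$. In \citep[Appendix A]{Ma}, Assumption~\ref{A2} is imposed for all finite convex combinations and $U$ is required to have a Hessian. We need neither addition.

\begin{fact}[Bakry--\'Emery \citep{BE}; for nonsmooth potentials, {\citep[Proposition 3.1]{BL}}]
\label{fact:BE}
If $F:\R^d\to\R$ is $\lambda$-strongly convex, then the probability measure proportional to $e^{-F}$ satisfies the log-Sobolev inequality with constant $\lambda$.
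\end{fact}

\begin{fact}[Holley--Stroock \citep{HS}]
\label{fact:HS}
If $\nu$ satisfies the log-Sobolev inequality with constant $\lambda$, and $\sup F-\inf F\le\delta$, then the probability measure proportional to $e^{-F}\nu$ satisfies it with constant $\lambda e^{-\delta}$.
\end{fact}

We also use the chain rule and the data processing inequality for relative entropy, and Pinsker's inequality $\|\mu-\nu\|_{\rm TV}^2\le\frac12\KL\mu\nu$.

\section{Proofs of the Sampling Bounds}

\subsection{Log-Sobolev Inequality and Initialization}
\label{app:lsi}

\begin{proof}[Proof of Lemma~\ref{lem:tangent}]
By continuity we may assume $|y|>R$. Let
\[
G(x)=D(x,y)-\tfrac m2|x-y|^2=V(x)-V(y)-\ip{\nabla V(y)}{x-y}.
\]
Letting $t\downarrow0$ in Assumption~\ref{A2} gives $G\ge0$ on $\Omega$, and hence on its closure. The function $G(x)+\frac L2(R^2-|x|^2)$ is concave by Assumption~\ref{A1}. It is nonnegative on the sphere $|x|=R$, and so it is nonnegative inside. Thus $G\ge-\frac12LR^2$ everywhere.
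\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lsi}]
We use the classical extension by a supremum of tangents,
\[
\hat U(x)=\sup_{|y|\ge R}\Big\{U(y)+\ip{\nabla U(y)}{x-y}+\tfrac m2|x-y|^2\Big\}.
\]
Lemma~\ref{lem:tangent} gives $\hat U\le U+\frac12LR^2$. Every $x$ is within distance $R$ of an admissible $y$, so smoothness gives $\hat U\ge U-\frac12LR^2$. As a supremum of $m$-strongly convex functions, $\hat U$ is $m$-strongly convex. Apply Fact~\ref{fact:BE} to $\hat U$, and then Fact~\ref{fact:HS} to $U-\hat U$.
\end{proof}

\begin{lemma}
\label{lem:start}
We have $p^0\le e^Bp^*$ pointwise.
\end{lemma}

\begin{proof}
Normalize $U(0)=0$. For a unit vector $v$, the derivative of $t\mapsto U(tv)$ is at least $-Lt$ on $[0,R]$ and grows at rate at least $m$ afterwards. It is therefore at least $mt-2LR$ for all $t\ge0$. Consequently
\[
\tfrac L2|x|^2\ge U(x)\ge\tfrac m2|x|^2-2LR|x|\ge\tfrac m4|x|^2-4\kappa LR^2 .
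\]
The upper bound gives $p^0/p^*\le(L/2\pi)^{d/2}\int e^{-U}$, and the lower bound shows that this is at most $e^B$.
\end{proof}

\subsection{Proof of the ULA Bound (Equation~\eqref{eq:ula} of Theorem~\ref{thm:sampling})}
\label{app:ula}

We measure progress against the smoothed target $p^*_h=p^**\N(0,h\Id)$. Let $H_k=\KL{p^k}{p^*_h}$.

\begin{lemma}[One step of ULA]
\label{lem:ula}
If $h\le1/(8L)$, then $(1+\rho h/4)H_{k+1}\le H_k+2L^2dh^2$.
\end{lemma}

\begin{proof}[Proof of Equation~\eqref{eq:ula}]
For $\xi\sim\N(0,\Id)$, smoothness gives $\E U(y+\sqrt h\,\xi)\le U(y)+Ldh/2$. By Jensen's inequality, $p^*_h\ge e^{-Ldh/2}p^*$. The step size satisfies $h\le\rho\epsilon^2/(32L^2d)$, so $Ldh/2\le\epsilon^2/2$. Together with Lemma~\ref{lem:start}, this yields
\[
\|p^*_h-p^*\|_{\rm TV}\le\epsilon/2,\qquad H_0\le B+\epsilon^2/2=e^{\ell}\epsilon^2/4 .
\]
Iterating Lemma~\ref{lem:ula}, we obtain for $k\ge8\ell/(\rho h)$
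\[
H_k\le(1+\rho h/4)^{-k}H_0+\frac{8L^2dh}\rho\le\frac{\epsilon^2}4+\frac{\epsilon^2}4 .
\]
Pinsker's inequality gives $\|p^k-p^*_h\|_{\rm TV}\le\epsilon/2$, and the triangle inequality finishes the proof.
\end{proof}

The reference law in the next proof is the one that defines the proximal sampler~\citep{LST21,CCSW}. Absorbing the discretization error into the Fisher information is an idea from the continuous-time arguments~\citep{VW,Chewi}.

\begin{proof}[Proof of Lemma~\ref{lem:ula}]
Let $Y\sim p^k$ and $X=T(Y)+\sqrt h\,\xi$, with $\xi\sim\N(0,\Id)$ independent of $Y$. Let $\mu$ be the law of $X$. Then $p^{k+1}=\mu*\N(0,h\Id)$, so data processing gives $H_{k+1}\le\KL\mu{p^*}$. Put
\[
\Delta=\nabla U(X)-\nabla U(Y),\qquad W=\nabla U(X)-\xi/\sqrt h,\qquad\text{so that}\qquad Y-X=h(W-\Delta).
\]
All these variables are square integrable, because $\nabla U$ is Lipschitz. Differentiating the Gaussian mixture $\mu$ gives Tweedie's formula $\nabla\ln\mu(X)=-\E[\xi\mid X]/\sqrt h$. Hence
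\[
I:=\E_\mu|\nabla\ln(\mu/p^*)|^2=\E\big|\E[W\mid X]\big|^2<\infty .
\]
Let $J$ be the relative entropy of the law of $(X,Y)$ with respect to
\[
\nu(x,y)\propto\exp\big(-U(x)-|x-y|^2/(2h)\big),
\]
whose marginals are $p^*$ and $p^*_h$. We apply the chain rule to $J$ twice.

\emph{Conditioning on $Y$.} The law of $X$ given $Y=y$ is $\N(T(y),h\Id)$. The logarithm of its density relative to $\nu(\cdot\mid y)$ has gradient $\nabla U(x)-\nabla U(y)$. The potential of $\nu(\cdot\mid y)$ is $\frac1{2h}$-strongly convex, so Fact~\ref{fact:BE} gives
\begin{equation}
\label{eq:upper}
J\le H_k+h\,\E|\Delta|^2 .
\end{equation}

\emph{Conditioning on $X$.} Here $\nu(\cdot\mid x)=\N(x,h\Id)$. Any law $\eta$ with mean $b$ satisfies
\[
\KL\eta{\N(x,h\Id)}=\KL\eta{\N(b,h\Id)}+\frac{|b-x|^2}{2h}\ge\frac{|b-x|^2}{2h}.
\]
Using $|v-w|^2\ge\frac12|v|^2-|w|^2$ and Jensen's inequality, we get
\begin{equation}
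\label{eq:lower}
J\ge\KL\mu{p^*}+\frac h2\,\E\big|\E[W-\Delta\mid X]\big|^2\ge\KL\mu{p^*}+\frac h4I-\frac h2\,\E|\Delta|^2 .
\end{equation}

It remains to bound $\Delta$. From $|\Delta|\le L|Y-X|=hL|W-\Delta|$ we get $|\Delta|\le\frac87hL|W|$. Also,
\[
\E|W|^2=I+\frac1h\,\E\big|\xi-\E[\xi\mid X]\big|^2\le I+\frac dh .
\]
Thus $\frac32h\,\E|\Delta|^2\le2h^3L^2(I+d/h)\le\frac h8I+2L^2dh^2$. Comparing \eqref{eq:upper} with \eqref{eq:lower} now gives
\[
\KL\mu{p^*}+\frac h8I\le H_k+2L^2dh^2 .
\]
Finally, $I\ge2\rho\,\KL\mu{p^*}$ by Proposition~\ref{prop:lsi}.
\end{proof}

\subsection{Proof of the MALA Bound (Equation~\eqref{eq:mala} of Theorem~\ref{thm:sampling})}
\label{app:mala}

Throughout this subsection $h\le1/(32Ld)$, $P$ is the MALA kernel, and $c=\frac12e^{-LR^2/2}$. We write $\Ent$ for $\Ent_{p^*}$ and $\|\cdot\|$ for the norm of $L^2(p^*)$.

\begin{lemma}[Gaussian minorization]
\label{lem:minor}
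There is $\sigma^2\ge h$ such that the kernel $Q(x,\cdot)=\N(T(x),\sigma^2\Id)$ satisfies $P(x,\cdot)\ge c\,Q(x,\cdot)$ for every $x\in\R^d$.
\end{lemma}

\begin{lemma}[One step of MALA]
\label{lem:mala}
If $0<f\le e^B$ and $\int f\,\rd p^*=1$, then $(1+c\rho h/8)\,\Ent(Pf)\le\Ent(f)$.
\end{lemma}

\begin{proof}[Proof of Equation~\eqref{eq:mala}]
Since $P$ is reversible, the densities $f_k=p^k/p^*$ satisfy $f_{k+1}=Pf_k$. By Lemma~\ref{lem:start}, they all take values in $(0,e^B]$, and $\Ent(f_0)\le B$. For $k\ge16\ell/(c\rho h)=32e^{3LR^2/2}\ell/(mh)$, Lemma~\ref{lem:mala} gives
\[
\KL{p^k}{p^*}=\Ent(f_k)\le Be^{-\ell}\le\epsilon^2 .
\]
Now apply Pinsker's inequality.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:minor}]
Write $y=T(x)+w$ and $\Delta=\nabla U(y)-\nabla U(x)$. The logarithm of the Metropolis ratio is
\[
r=U(x)-U(y)+\frac{|w|^2-|h\nabla U(x)+h\nabla U(y)-w|^2}{4h}
=D(x,y)-\frac h4|\Delta|^2-\frac12\ip\Delta w ,
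\]
where we substituted $U(x)-U(y)=D(x,y)+\ip{\nabla U(y)}{h\nabla U(x)-w}$. As in the standard proof of cocoercivity~\citep[Theorem 2.1.5]{Nesterov}, introduce $z=x+\Delta/L$. Then
\[
D(z,y)=D(x,y)+D(z,x)-\frac{|\Delta|^2}L\le D(x,y)-\frac{|\Delta|^2}{2L}.
\]
Since $h\le1/L$ and $\frac12\ip\Delta w\le\frac1{4L}|\Delta|^2+\frac L4|w|^2$, it follows that
\[
r\ge D(z,y)-\tfrac L4|w|^2 .
\]
If $|y|\ge R$, then $D(z,y)\ge-\frac12LR^2$ by Lemma~\ref{lem:tangent}. If $|y|<R$, then
\[
|x-y|\le hL|x|+|w|\le\tfrac14(R+|x-y|)+|w| .
\]
In this case $|z-y|\le2|x-y|\le\frac23(R+4|w|)$, and smoothness gives $D(z,y)\ge-\frac49L(R^2+16|w|^2)$. In both cases,
\[
\alpha(x,y)\ge\exp\big(-\tfrac12LR^2-8L|w|^2\big).
\]
Multiplying by $q(x,y)=(4\pi h)^{-d/2}e^{-|w|^2/(4h)}$, we find
\[
P(x,\cdot)\ge e^{-LR^2/2}(1+32hL)^{-d/2}\,\N(T(x),\sigma^2\Id),\qquad\sigma^2=\frac{2h}{1+32hL}.
\]
As $32hL\le1/d$, we have $\sigma^2\ge h$ and $(1+32hL)^{-d/2}\ge e^{-1/2}\ge\frac12$.
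\end{proof}

The gradient estimate in the next proof is the Gaussian reverse Poincar\'e inequality. Smoothing a function in order to exploit such an estimate is a device familiar from Ledoux's proof of Buser's inequality~\citep{Ledoux}.

\begin{proof}[Proof of Lemma~\ref{lem:mala}]
Let $u=\sqrt{Pf}$ and $g=Q\sqrt f$. Both take values in $[0,e^{B/2}]$, and $\|u\|=1$. We compare the dissipated entropy and the remaining entropy with the same two quantities, $\|\nabla g\|^2$ and $\|u-g\|^2$.

\emph{The dissipated entropy.} Write $g=G\circ T$, where $G(v)=\E\sqrt{f(v+\sigma\xi)}$ and $\xi\sim\N(0,\Id)$. Differentiating the Gaussian density gives
\[
\nabla G(v)=\sigma^{-1}\,\E\big[\xi\,\big(\sqrt{f(v+\sigma\xi)}-G(v)\big)\big].
\]
Take the inner product with a unit vector and apply Cauchy--Schwarz. Since $T$ is $\sqrt2$-Lipschitz, $g$ is Lipschitz and
\[
|\nabla g(x)|^2\le\frac2h\,\Var_{Q(x,\cdot)}\big(\sqrt f\big)\quad\text{for almost every }x .
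\]
Now use, in order, the invariance of $p^*$, the inequality $a\ln(a/b)-a+b\ge(\sqrt a-\sqrt b)^2$ together with Lemma~\ref{lem:minor}, and the last display:
\begin{align}
\Ent(f)-\Ent(Pf)
&=\iint\Big[f(y)\ln\frac{f(y)}{Pf(x)}-f(y)+Pf(x)\Big]P(x,\rd y)\,p^*(\rd x)\notag\\
&\ge c\iint\big(\sqrt{f(y)}-u(x)\big)^2\,Q(x,\rd y)\,p^*(\rd x)\notag\\
&=c\int\Big[\Var_{Q(x,\cdot)}\big(\sqrt f\big)+(g(x)-u(x))^2\Big]p^*(\rd x)\notag\\
&\ge c\,\Big(\frac h2\|\nabla g\|^2+\|u-g\|^2\Big).\label{eq:lost}
\end{align}

\emph{The remaining entropy.} The function $\phi(s)=s^2\ln s^2-s^2+1$ is nonnegative and $C^1$ on $\R$, and $\phi(1)=0$. For $0<|s|\le2e^{B/2}$ we have $\phi''(s)=2\ln s^2+4\le M:=2B+7$. Hence, for $a,b\in[0,e^{B/2}]$,
\[
\phi(a)\le\phi(a)+\phi(2b-a)\le2\phi(b)+M(a-b)^2 .
\]
Apply this first to $(u(x),g(x))$ and then to $(\|g\|,1)$, noting that $|\|g\|-1|\le\|u-g\|$:
\begin{align*}
\Ent(Pf)=\int\phi(u)\,\rd p^*
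&\le2\int\phi(g)\,\rd p^*+M\|u-g\|^2\\
&=2\,\Ent(g^2)+2\phi(\|g\|)+M\|u-g\|^2\\
&\le2\,\Ent(g^2)+3M\|u-g\|^2 .
\end{align*}
Proposition~\ref{prop:lsi} gives $2\,\Ent(g^2)\le\frac4\rho\|\nabla g\|^2$. Moreover, $3M\le27\kappa(d+LR^2)\le32\kappa d\,e^{LR^2}\le1/(\rho h)$. Therefore
\[
\Ent(Pf)\le\frac8{\rho h}\Big(\frac h2\|\nabla g\|^2+\|u-g\|^2\Big),
\]
and the lemma follows from \eqref{eq:lost}.
\end{proof}

This completes the proof of Theorem~\ref{thm:sampling}.

\section{Proof of the Optimization Bound}
\label{app:opt}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
We need two smooth profiles. Define $\psi$ by letting $\psi(0)=0$ and letting $\psi'$ be the convolution of $t\mapsto\max\{0,\min\{mt,\,2m(t-2R/5)\}\}$ with an even mollifier supported in $[-R/20,R/20]$. Then $\psi\ge0$, $\psi=0$ on $[0,R/3]$, $0\le\psi''\le2m$, and $\psi'(t)=mt$ for $t\ge R$. Let $b:[0,\infty)\to[0,1]$ be smooth, equal to $1$ near $0$ and to $0$ on $[1,\infty)$, with $|b''|\le9$. To obtain it, mollify the $C^1$ piecewise quadratic that falls from $1$ to $0$ on $[0.1,0.9]$ with second derivative $\pm25/4$.

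Set $r=3\sqrt{\epsilon/L}\le R/12$. Draw $\theta$ uniformly from the shell $R/12\le|\theta|\le R/4$, and let
\[
\bar U(x)=\psi(|x|),\qquad U_\theta(x)=\bar U(x)-\epsilon\,b(|x-\theta|/r).
\]
The open ball $S_\theta$ with center $\theta$ and radius $r$ misses the origin and lies in the region where $\bar U=0$. Outside $S_\theta$, the functions $U_\theta$ and $\bar U$ agree together with all their derivatives. A radial function with profile $\chi$ has Hessian eigenvalues among $\chi''(t)$ and $\chi'(t)/t$, so $U_\theta$ is smooth with constant $\max\{2m,9\epsilon/r^2\}=L$. Also $\nabla U_\theta(0)=0$, and $U_\theta-\frac m2|x|^2$ is constant on $\Omega$. Thus Assumptions~\ref{A1}--\ref{A3} hold. Since $\min U_\theta=-\epsilon$, the algorithm can succeed only by querying a point of $S_\theta$.

Run the algorithm on $\bar U$ and on $U_\theta$ with the same random bits. The queries coincide up to and including the first one in $S_\theta$. The run on $\bar U$ is independent of $\theta$, so each of its $K$ queries lies in $S_\theta$ with probability at most
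\[
\frac{r^d}{(R/4)^d-(R/12)^d}\le\Big(\frac{6r}R\Big)^d=\Big(\frac{324\,\epsilon}{LR^2}\Big)^{d/2}.
\]
A union bound proves the claim on average over $\theta$, and hence for some $\theta$.
\end{proof}

\section{Necessity of the Condition Number in the ULA Logarithm}
\label{app:example}

This example supports the comparison in Section~\ref{sec:sampling} and is not used in the proofs. Take $d=R=1$ and
\[
U(x)=\tfrac m2x^2-x\,\chi(x),
\]
where $\chi$ is a fixed smooth function that vanishes near $0$ and equals $1$ outside $[-1,1]$. Let $m\to0$. The assumptions hold with a fixed $L$, so $\kappa$ is of order $1/m$. With $a=1/m$, there is a constant $C$ such that $|U'(x)|\le Cm|x-a|$ for all $x$. The density $p^*$ is at most a constant times that of $\N(a,1/m)$, so the interval $|x-a|\le m^{-2/3}$ has $p^*$-probability tending to $1$.

Run ULA with any $h\le1$, for steps $k$ with $kh\le t:=\ln(1/m)/(8Cm)$. Let $S_k$ be the sum of the first $k$ noise increments and $S=\max_{kh\le t}|S_k|$. With probability tending to $1$, we have $|x^0-a|\ge a/2$ and, by Kolmogorov's maximal inequality, $S\le m^{-2/3}$. The quantity $z_k=|x^k-a-S_k|+S$ is at least $|x^k-a|$, so
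\[
z_{k+1}\ge z_k-h|U'(x^k)|\ge(1-Cmh)z_k\ge e^{-2Cmh}z_k .
\]
On the event above, $|x^k-a|\ge z_k-2S\ge\frac12m^{-3/4}-2m^{-2/3}>m^{-2/3}$ for all these $k$, once $m$ is small. Hence $\tau_{\rm ULA}(1/2)\ge t/h$. At the step size $h=\bigO(1/\kappa)$ of \citep{Ma}, this is $\Omega(\kappa^2\ln\kappa)$.

In the same example, $p^0(0)/p^*(0)$ is at least a constant times $e^{1/(2m)}$. So the term $\kappa LR^2$ in Lemma~\ref{lem:start} has the right order, and the warmness bound $e^{16LR^2}(2\kappa)^{d/2}$ stated in \citep[Appendix B.3]{Ma} fails for large $\kappa$. The MALA rate in \eqref{eq:recover} survives because \eqref{eq:mala} depends on $B$ only through its logarithm.

\end{appendices}

\begin{thebibliography}{99}

\bibitem{BE} D.~Bakry and M.~\'Emery. Diffusions hypercontractives. In \emph{S\'eminaire de Probabilit\'es XIX}, pages 177--206. Springer, 1985.

\bibitem{BL} S.~G. Bobkov and M.~Ledoux. From Brunn--Minkowski to Brascamp--Lieb and to logarithmic Sobolev inequalities. \emph{Geom. Funct. Anal.}, 10:1028--1052, 2000.

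\bibitem{CCSW} Y.~Chen, S.~Chewi, A.~Salim, and A.~Wibisono. Improved analysis for a proximal algorithm for sampling. In \emph{COLT}, 2022. arXiv:2202.06386.

\bibitem{CDWY} Y.~Chen, R.~Dwivedi, M.~J. Wainwright, and B.~Yu. Fast mixing of Metropolized Hamiltonian Monte Carlo: Benefits of multi-step gradients. \emph{J. Mach. Learn. Res.}, 21, 2020. arXiv:1905.12247.

\bibitem{ChenGatmiry} Y.~Chen and K.~Gatmiry. A simple proof of the mixing of Metropolis-adjusted Langevin algorithm under smoothness and isoperimetry. arXiv:2304.04095, 2023.

\bibitem{ChengXie} X.~Cheng and Y.~Xie. Sinkhorn distributionally robust optimization via Schr\"odinger bridge matching. arXiv:2612.09308, 2026.

\bibitem{Chewi} S.~Chewi, M.~A. Erdogdu, M.~Li, R.~Shen, and M.~Zhang. Analysis of Langevin Monte Carlo from Poincar\'e to log-Sobolev. In \emph{COLT}, 2022.

\bibitem{Dwivedi} R.~Dwivedi, Y.~Chen, M.~J. Wainwright, and B.~Yu. Log-concave sampling: Metropolis--Hastings algorithms are fast. \emph{J. Mach. Learn. Res.}, 20, 2019. arXiv:1801.02309.

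\bibitem{HS} R.~Holley and D.~Stroock. Logarithmic Sobolev inequalities and stochastic Ising models. \emph{J. Stat. Phys.}, 46:1159--1194, 1987.

\bibitem{Ledoux} M.~Ledoux. A simple analytic proof of an inequality by P.~Buser. \emph{Proc. Amer. Math. Soc.}, 121:951--959, 1994.

\bibitem{LST20} Y.~T. Lee, R.~Shen, and K.~Tian. Logsmooth gradient concentration and tighter runtimes for Metropolized Hamiltonian Monte Carlo. In \emph{COLT}, 2020.

\bibitem{LST21} Y.~T. Lee, R.~Shen, and K.~Tian. Structured logconcave sampling with a restricted Gaussian oracle. In \emph{COLT}, 2021.

\bibitem{LiuTong} S.~Liu and X.~T. Tong. Spectral gap of Metropolis algorithms for non-smooth distributions under isoperimetry. arXiv:2601.21763, 2026.

\bibitem{Lytras} I.~Lytras, N.~Makras, and S.~Sabanis. The tamed subgradient unadjusted Langevin algorithm beyond convexity. arXiv:2608.06283, 2026.

\bibitem{Ma} Y.-A. Ma, Y.~Chen, C.~Jin, N.~Flammarion, and M.~I. Jordan. Sampling can be faster than optimization. \emph{Proc. Natl. Acad. Sci. USA}, 116:20881--20885, 2019. arXiv:1811.08413.

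\bibitem{NY} A.~S. Nemirovsky and D.~B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem{Nesterov} Y.~Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.

\bibitem{Qin} Q.~Qin. A spectral gap for Metropolis-adjusted Langevin algorithm with a uniformly randomized step size. arXiv:2609.05847, 2026.

\bibitem{VW} S.~S. Vempala and A.~Wibisono. Rapid convergence of the unadjusted Langevin algorithm: Isoperimetry suffices. In \emph{NeurIPS}, 2019. arXiv:1903.08568.

\bibitem{Wu} K.~Wu, S.~Schmidler, and Y.~Chen. Minimax mixing time of the Metropolis-adjusted Langevin algorithm for log-concave sampling. \emph{J. Mach. Learn. Res.}, 23, 2022. arXiv:2109.13055.

\bibitem{Yan} M.~Yan. Extension of convex function. \emph{J. Convex Anal.}, 21:965--987, 2014.

\end{thebibliography}

\end{document}
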